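# The Polynomial Mirror: Optimal Strong-Signal Power of Exact Mirror Statistics for Generic Designs and Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The threshold shared by knockoffs, data splitting and Gaussian mirrors controls the false discovery rate (FDR) in finite samples when the statistics are *exact*, meaning that flipping any null sign preserves their joint law. The standard exact constructions use a model for the noise or for the design. We determine the price of having neither.

Consider a linear model with $n$ observations, $p\ge2$ features and $p_1$ nonnull features, a fixed FDR level $q$, and Lebesgue-almost any design. Suppose a statistic is exact for all i.i.d. Gaussian scale-mixture errors with variances in some interval, however short. We prove that it makes $O(1+n/p)$ expected discoveries, whatever the signal strength. As $n/p$ and $p_1$ grow, the largest possible power is

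$$(1+o(1))\min\left\{\frac{\kappa}{(1-\sqrt q)^2},\ \frac{1+\sqrt{\kappa(2-\kappa)}}2\right\},\qquad \kappa=\min\Big\{1,\frac n{pp_1}\Big\}.$$

A new, exponential-time statistic, the "polynomial mirror," attains this value in the strong-signal limit and is exact for all exchangeable errors. Asymptotically full power therefore needs about $pp_1$ observations, whereas $2p$ suffice under Gaussian noise. The upper bounds concern exact symmetry and do not cover conservative or approximately symmetric signs.

## 1 Introduction

Many FDR-controlled feature selection methods attach a signed statistic to each feature and use the negative values to estimate the number of false positives. Their finite-sample guarantee rests on the null signs being independent fair coins, given everything else.

Knockoffs obtain this property in two ways. Fixed-X knockoffs [1] allow any full-rank design with $n\ge2p$, but require homoscedastic Gaussian noise. Model-X knockoffs [5] allow any response, but require the distribution of the design, or a suitable parametric model for it [11].

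Data splitting [6] and the Gaussian mirror [19] were proposed as more flexible alternatives. Shen and Zhao [17] continue this line with G²M. They ask which mirror statistic is most powerful, and they name the removal of normality as future work. Together, these suggest a basic question. *If neither the noise law nor the design law is known, how powerful can a mirror statistic with the coin-flip property be?*

We answer this question for generic designs, with sharp constants as $n/p$ and $p_1$ grow. The answer has three parts.

First, we find a structural obstruction. For almost every design, the joint distribution of the signs, given the magnitudes, must be a polynomial of degree at most $(n-1)/(p-1)$. This holds at every coefficient vector and for every exact statistic, however nonlinear, adaptive or randomized. Arbitrarily mild unknown heteroscedasticity is enough to force it. It also holds for random designs whose law is known only up to a small contamination.

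Second, we find the most discoveries that low-degree signs can produce. This gives the formula in the abstract.

Third, we construct an exact statistic that approximately realizes the extremal polynomial when signals are strong. At $q=0.1$ and small $\kappa$, it makes about $1.9$ times as many discoveries as giving each feature its own block of observations.

## 2 Related Work

### 2.1 Data Splitting, Gaussian Mirror and G²M

Given $w\in\mathbb R^p$, these methods select $\hat S=\{j:w_j\ge\tau_q\}$. We use the threshold

$$\tau_q=\min\Big\{t\in\{|w_j|:w_j\ne0\}:\ \frac{1+|\{j:w_j\le-t\}|}{\max(1,|\{j:w_j\ge t\}|)}\le q\Big\},\tag{1}$$

with $\min\emptyset=\infty$.

**Theorem 2.1** ([1, 5]). *The selection $\hat S$ has FDR at most $q$ if*

$$(w_j,w_{-j})\overset d=(-w_j,w_{-j})\quad\text{for every null }j.\tag{2}$$

The statistics in [6, 17, 19] are designed to be symmetric one coordinate at a time. Zhang [20] shows that this weaker property does not control the FDR, so we work with (2). The optimality results in [6, 9, 17] choose the best function of a prescribed split or perturbation. We optimize over all statistics satisfying (2).

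### 2.2 Finite-Sample Inference under Unknown Noise

Lei and Bickel [12] give an exact level-$\alpha$ test of one coefficient under exchangeable errors, using about $p/\alpha$ observations. Our construction borrows their idea of combining a cyclic shift with an invariance that removes the nuisance features.

The tests in [8, 18] have finite-sample bounds on their size, without exact size, when $n$ is a constant multiple of $p$. Valid p-values can be combined by the method of [4], so FDR control itself is possible in that regime. Our upper bounds concern property (2).

### 2.3 Connection with Earlier Limits and with the Polynomial Method

The closest negative result is that of Li and Fithian [13]. They show that fixed-X knockoffs lose power for certain correlation structures under Gaussian noise, a loss that disappears as the signals grow. Our bound covers every exact statistic and almost every design, and it persists at all signal strengths. We know of no earlier bound of this kind.

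Several tools are classical. Analytic obstructions to exactly similar tests go back to Linnik [14], and our polarization step follows Halmos [10]. Converting a resource bound into a degree bound is the polynomial method [3]. The quantity $\sqrt{k(2N-k)}$ below comes from the extreme roots of Krawtchouk polynomials [15]. The distribution in Lemma 3.4 is essentially the one van Dam [7] uses for quantum oracle interrogation. Our contributions are the degree bound for regression, the construction that realizes low-degree laws, and the resulting optimal power.

## 3 Method

The results are arranged as follows, with proofs in Appendix A.

- Section 3.2 shows that exactness forces the signs to have low degree.
- Section 3.3 identifies the extremal low-degree distributions.
- Section 3.4 states the main result, Theorem 3.5.
- Section 3.5 gives the algorithm that attains the bound.

### 3.1 Notation

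Let $y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times p}$ and $p\ge2$. Write $x_j$ for column $j$, $X_{-j}$ for the other columns, and $X_A$ for the rows in an ordered set $A$. Let $S_1=\{j:\beta_j\ne0\}$ and $p_1=|S_1|$. The *power* is $\mathbb E|\hat S\cap S_1|/p_1$. Put

$$k_*=\Big\lfloor\frac{n-1}{p-1}\Big\rfloor.$$

A statistic $w$ is a measurable function of $X$, $y$ and independent randomization. It is *exact* for a class of error laws if (2) holds for every $\beta\in\mathbb R^p$ and every law in the class.

A family $\mathcal F$ of even probability densities on $\mathbb R$ is *rich* if it is convex and its linear span is dense in the even functions of $L^1(\mathbb R)$. Exactness for $\mathcal F$ refers to i.i.d. errors with density in $\mathcal F$. For any $a\in(0,1)$, the following families are rich:

- the mixtures of $N(0,v)$ over $v\in[1,1+a]$, or over any other nondegenerate interval;
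- the densities $(1-a)F_0+aH$, where $F_0$ is a fixed even density and $H$ is any even density.

The second claim is immediate. For the first, suppose a bounded even $g$ is orthogonal to all these normal densities. Then the Laplace transform of $g(\sqrt x)/\sqrt x$ vanishes on an interval, so $g=0$ almost everywhere. The Hahn–Banach theorem gives density.

Errors are *sign-symmetric* if their joint law is invariant under coordinatewise sign changes. This includes independent symmetric errors with unequal distributions.

Let $s_j=\operatorname{sign}(w_j)$, replaced by an independent fair sign if $w_j=0$. Write $s^T=\prod_{j\in T}s_j$. A distribution on $\{\pm1\}^N$ has density

$$f(s)=\sum_T\hat f(T)s^T,\qquad \hat f(T)=\mathbb E s^T,$$

relative to the uniform distribution. It has *degree at most $k$* if $\hat f(T)=0$ whenever $|T|>k$. This property passes to marginals.

A design is *generic* if it lies outside the two Lebesgue-null sets specified in Appendix A.1 and Section 3.5. These sets depend only on $(n,p)$. Any design drawn from a density is generic almost surely.

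### 3.2 A General Form of the Sign Distribution

A bounded function cannot have mean zero on many null hyperplanes unless its mean is zero everywhere.

**Proposition 3.1.** *Let $X$ be generic, let $\mathcal F$ be rich, and let $T\subset\{1,\dots,p\}$ have $|T|>k_*$. Let $h$ be bounded and measurable. Suppose that $\mathbb Eh(X\beta+\epsilon)=0$ whenever the errors are i.i.d. from $\mathcal F$ and $\beta_j=0$ for at least one $j\in T$. Then $\mathbb Eh(X\beta+\epsilon)=0$ for every $\beta$ and for i.i.d. errors with any even density.*

**Corollary 3.2.** *Let $\mathcal F$ be rich, and assume one of the following.*

1. *The design is fixed and generic, and $w$ is exact for $\mathcal F$.*
2. *The rows of $X$ are i.i.d. and independent of the errors. Property (2) holds, unconditionally on $X$, for every $\beta$, every error density in $\mathcal F$, and every row density in a convex family whose span is dense in $L^1(\mathbb R^p)$.*

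*Then, for every $\beta$ and i.i.d. errors with any even density, the law of $s$ given $|w|$ has degree at most $k_*$ almost surely. In case 2 this holds for every row density.*

Case 2 includes an arbitrarily small contamination neighborhood of any row density. The conclusion restricts the *nonnull* signs, although the assumption concerns only null ones.

### 3.3 Extremal Low-Degree Sign Distributions

For $s\in\{\pm1\}^N$, let $N_+$ and $N_-$ count its positive and negative entries.

**Lemma 3.3.** *Suppose the law of $s$ has degree at most $k$. For $0<\rho<z<1$,*

$$\mathbb E\left[\Big(\frac{1+\rho/z}{1+\rho z}\Big)^{N_+}\Big(\frac{1-\rho/z}{1-\rho z}\Big)^{N_-}\right]\le z^{-k}.\tag{3}$$

*If $k\le N$, then also $\mathbb E(N_+-N_-)\le\sqrt{k(2N-k)}$.*

The mean bound is asymptotically attained, with concentration.

**Lemma 3.4.** *For $1\le k\le N$ there is a density $f_{N,k}$ of degree at most $k$ under which*

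$$\mathbb E\left(\frac{N_+-N_-}{\sqrt{k(2N-k)}}-1\right)^2\le\frac C{\sqrt k},$$

*where $C$ is an absolute constant.*

### 3.4 The Most Powerful Exact Mirror Statistics

Define

$$\kappa=\min\Big\{1,\frac n{pp_1}\Big\},\qquad \Pi_q(\kappa)=\min\left\{\frac\kappa{(1-\sqrt q)^2},\ \frac{1+\sqrt{\kappa(2-\kappa)}}2\right\}.$$

**Theorem 3.5.** *For $q,\delta\in(0,1)$ there is a constant $M=M(q,\delta)$ with the following properties.*

*(a) In either case of Corollary 3.2, for every $\beta$ and i.i.d. errors with any even density,*

$$\mathbb E|\hat S|\le\frac{(1+\delta)k_*}{(1-\sqrt q)^2}+M.$$

*If $n/p\ge M$ and $p_1\ge M$, the power is at most $(1+\delta)\Pi_q(\kappa)$.*

*(b) Let $X$ be generic, with $n/p\ge M$ and $p\ge M$. There is a statistic, constructed from $X$, $q$ and $\delta$ alone, that is exact for all exchangeable errors. For every $\beta$ with $p_1\ge M$ and all errors with a joint density, its power at the coefficient vector $t\beta$ satisfies*

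$$\lim_{t\to\infty}\operatorname{Power}(t\beta)\ge(1-\delta)\Pi_q(\kappa).$$

*The same holds with "sign-symmetric" in place of "exchangeable."*

Part (a) applies even to a statistic tuned to the true coefficients, and even when the true noise is Gaussian. Part (b) shows that, to first order, exactness for all exchangeable errors costs no more strong-signal power than exactness under slight heteroscedasticity.

For comparison, suppose that only Gaussian errors must be handled and that $n\ge2p$. Take fixed-X knockoffs with a full-rank augmented design, and use differences of absolute least squares coefficients. As $t\to\infty$, the nonnull statistics diverge and the null statistics stay fixed. The power therefore tends to one whenever $p_1\ge1/q$.

**Other selection rules.** A density of degree at most $k$ has $\|f\|_2\le e^k$ [16, Theorem 9.22]. Let $w'$ be $w$ with all signs redrawn as fair coins. Corollary 3.2 and Cauchy–Schwarz give

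$$\mathbb P(w\in\mathcal A)\le e^{k_*}\,\mathbb P(w'\in\mathcal A)^{1/2}$$

for every measurable $\mathcal A$. Hence the order $O(1+n/p)$ also holds for any rule based on $w$ whose number of selections has a uniform geometric tail under fair signs.

### 3.5 Algorithm

One block of about $p$ observations can supply one exact sign. The polynomial mirror improves on this by allocating the blocks afresh for each monomial $s^T$ of a target density. The difficulty is to keep the resulting probabilities nonnegative for every $y$. We do so by averaging over allocations, with a check block that suppresses responses far from a pilot fit.

Fix positive integers $K,\ell,m$, put $L=p+2m$, and assume $n\ge(K+\ell)L$. Let $\gamma$ be the cyclic shift on $\mathbb R^L$ for exchangeable errors, and $-I_L$ for sign-symmetric errors.

Any $p$ rows of $\gamma-I$ are linearly independent. So, outside a null set of designs, every $p\times p$ submatrix of $(\gamma-I)X_A$ is invertible, for every $L>p$, every ordered block $A$ of size $L$, and both choices of $\gamma$. We also require the first $p+1$ rows of $X$ to have rank $p$. Let $\Lambda$ be the largest $\ell_\infty\to\ell_\infty$ norm of the inverses of these submatrices.

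**Algorithm 1** Polynomial mirror

**Input:** $X,y,q,K,\ell,m,\gamma$. For each $\hat p\in\{1,\dots,p\}$, positive integers $N\le\hat p$ and $k\le\min(K,N)$, and a density $f$ on $\{\pm1\}^N$ of degree at most $k$.

1. Fit least squares on the first $p+1$ rows, obtaining coefficients $b$ and residual norm $r$. Put $\hat p=|\{j:b_j^2>r\|b\|_\infty\}|$. If $\hat p=0$, set $w=0$ and select nothing.
2. Take the $(N,k,f)$ assigned to $\hat p$. Let $J$ index the $N$ largest $|b_j|$, breaking ties by index, and regard $f$ as a density on $\{\pm1\}^J$. Put
$$\eta=\frac{\min_{j\in J}|b_j|}{3\Lambda},\qquad\theta=2^{N+1}k\ell^{-m}.$$
3. Let $B$ be the set of remaining rows with $|y_i-(Xb)_i|>\eta$. Let $\mathcal N\subset\mathbb R^L$ consist of the vectors with at most $m$ entries exceeding $\eta$ in absolute value.
4. For $j\in J$ and each ordered block $A$ of $L$ remaining rows, define
$$E_{j,A}=X_Ab+\{(\gamma-I)X_Ac:\ c\in\mathbb R^p,\ c_j=0\}+\mathcal N,$$
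$$\psi_{j,A}=\mathbf 1\{y_A\in E_{j,A}\}-\mathbf 1\{\gamma y_A\in E_{j,A}\}.$$
5. For $T=\{j_1<\dots<j_d\}\subset J$ with $1\le d\le k$, compute
$$h_T=\operatorname{Ave}\Big[\mathbf 1\{A_0\cap B=\emptyset\}\prod_{i=1}^d\psi_{j_i,A_i}\Big].$$
The average is over all disjoint ordered blocks of remaining rows with $|A_0|=(\ell-1)L$ and $|A_1|=\dots=|A_k|=L$.
6. Draw $s\in\{\pm1\}^J$ with probability
$$2^{-N}\Big[1+\frac1{1+\theta}\sum_{1\le|T|\le k}\hat f(T)h_Ts^T\Big].\tag{4}$$
7. Set $w_J=s$ and all other $w_j=0$. **Output** the selection given by (1).

**Proposition 3.6.** *For generic $X$, formula (4) is a probability distribution for every $y$. The statistic is exact for all exchangeable errors if $\gamma$ is the cyclic shift, and for all sign-symmetric errors if $\gamma=-I$.*

*Suppose also that $y=tX\beta+\epsilon$, where $\beta\ne0$ and $\epsilon$ has a joint density. Almost surely, for all large $t$, we have $\hat p=p_1$ and $J\subset S_1$, and (4) has density $(f+\theta)/(1+\theta)$.*

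Theorem 3.5(b) uses $f=f_{N,k}$, with parameters that make $\theta$ negligible.

## 4 Numerical Illustration

The values here are evaluations of formulas, with no simulation involved.

**Optimal power.** Table 1 compares $\Pi_q$ with block splitting. Block splitting gives about $n/p$ screened features their own blocks and pads the list with fair coins on other screened features. It corresponds to $f=\prod_{j\le k}(1+s_j)$, and the law of large numbers gives it limiting power $\min\{\kappa/(1-q),(1+\kappa)/2\}$.

Table 1: Limiting strong-signal power at $q=0.1$.

| $\kappa$ | 0.05 | 0.10 | 0.25 | 0.50 | 0.75 | 1 |
|---|---|---|---|---|---|---|
| Block splitting | 0.056 | 0.111 | 0.278 | 0.556 | 0.833 | 1 |
| Polynomial mirror (optimal) | 0.107 | 0.214 | 0.535 | 0.933 | 0.984 | 1 |

**A finite-sample bound.** The main synthetic benchmarks in [17] use $(n,p,q)=(200,100,0.1)$, so $k_*=2$. Order the features by decreasing $|w_j|$. A discovery requires $N_+-10N_-$ to reach $10$ along this order. At its first such time, $(N_+,N_-)=(10(i+1),i)$ for some $i\ge0$.

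Apply (3) with $\rho=0.25$ and $z=0.3$. Markov's inequality and a union bound give

$$\mathbb P(\hat S\ne\emptyset)\le\frac{100}9\sum_{i\ge0}\Big(\frac{129}{220}\Big)^{10(i+1)}\Big(\frac{111}{20}\Big)^i<0.06.$$

At this size, every statistic covered by Corollary 3.2 selects nothing with probability above $0.94$, however strong the signals are.

## 5 Conclusion

For generic designs and a rich family of noise laws, exact sign symmetry forces the signs to have degree at most about $n/p$. When $n/p$ and $p_1$ are large, this constraint determines the optimal strong-signal power, and the polynomial mirror attains it. In particular, no modification of G²M, data splitting or fixed-X knockoffs can be exact for such a family and make an unbounded expected number of discoveries with $n=O(p)$.

**Limitations and broader impacts:** The upper bounds use equality in (2). They do not apply to conservative or approximate signs [2, 20], and they show that a distribution-free mirror method for generic designs with $n=O(p)$ must relax (2) in some way. Special designs can escape: for $X=I$ and sign-symmetric errors, $w=y$ is exact. The polynomial mirror takes exponential time, and we prove its power only in the strong-signal limit. The optimal power at a given finite signal strength remains open.

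## Appendix A: Proof

### A.1 Proposition 3.1

Let $\Gamma$ be the finite group of signed permutation matrices on $\mathbb R^n$, and let $e_j$ be the standard basis vectors of $\mathbb R^p$.

**Step 1: the exceptional designs.** Call $X$ exceptional if there are a set $T$ with $|T|>k_*$, a vector $t\in\mathbb R^n$, and elements $\gamma_0,(\gamma_j)_{j\in T}$ of $\Gamma$ such that

$$X^\top(\gamma_j-\gamma_0)t\ \text{ is a nonzero multiple of }e_j\quad\text{for every }j\in T.\tag{5}$$

Fix $T$ and the group elements, and normalize $\|t\|_2=1$. Condition (5) makes the vectors $u_j(t)=(\gamma_j-\gamma_0)t$ linearly independent. The unit vectors $t$ with this independence property form an open subset $O$ of the sphere.

For each $t\in O$, the equations $x_l^\top u_j(t)=0$, for $j\in T$ and $l\ne j$, are $|T|(p-1)$ independent linear constraints on $X$. The pairs $(t,X)$ satisfying them thus form a smooth manifold of dimension

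$$n-1+np-|T|(p-1)<np.$$

Its projection onto $X$ is Lebesgue-null. There are finitely many choices of $T$ and the group elements, so the exceptional designs form a null set. Generic designs exclude this set.

**Step 2: removing the noise law.** Put

$$G(\beta,v)=\sum_{\gamma\in\Gamma}h(X\beta+\gamma v).$$

Fix $\beta$ with $\beta_j=0$ for some $j\in T$. The form

$$\mathcal B(F_1,\dots,F_n)=\int G(\beta,v)\prod_iF_i(v_i)\,dv$$

is bounded, symmetric and multilinear on $L^1(\mathbb R)$. It depends only on the even parts of its arguments.

Take $F_1,\dots,F_n\in\mathcal F$. By hypothesis, convexity and homogeneity, $\mathcal B(F,\dots,F)=0$ for $F=\sum c_iF_i$ and all $c_i\ge0$. The coefficient of $c_1\cdots c_n$ gives $\mathcal B(F_1,\dots,F_n)=0$. Richness now implies $\mathcal B=0$, so $G(\beta,\cdot)=0$ almost everywhere.

It suffices to prove this last statement for every $\beta$. Indeed, for i.i.d. errors with an even density, $\mathbb Eh(X\beta+\epsilon)=|\Gamma|^{-1}\mathbb EG(\beta,\epsilon)$.

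Convolving $h$ with $N(0,\sigma^2I)$ convolves $G(\beta,\cdot)$ with the same kernel. We may prove the statement for each smoothed function and then let $\sigma\to0$. So assume that $h$ and $G$ are bounded and continuous, and that

$$G(\beta,v)=0\quad\text{for all }v,\text{ whenever }\beta_j=0\text{ for some }j\in T.$$

We will show that $G\not\equiv0$ implies (5).

**Step 3: locating the spectrum.** Write $\operatorname{spec}G$ for the support of the distributional Fourier transform of $G$. We use a standard fact: a bounded continuous function $H$ is invariant under translation by a subspace $U$ if and only if $\operatorname{spec}H\subset U^\perp$.

The forward direction follows by differentiating along $U$. For the converse, fix $u\in U$ and a Schwartz function $\omega$ on $\mathbb R$ whose Fourier transform equals one near zero. For every $a>0$,

$$H(\cdot)=\int H(\cdot-ru)\,a\,\omega(ar)\,dr,$$

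because the corresponding Fourier multiplier equals one near $U^\perp$. Hence $\|H(\cdot+u)-H\|_\infty\le a\|H\|_\infty\|\omega'\|_1$. Let $a\to0$.

The summand $h(X\beta+\gamma v)$ is invariant under the translations $(b,-\gamma^{-1}Xb)$, $b\in\mathbb R^p$. Consequently,

$$\operatorname{spec}G\subset\bigcup_{\gamma\in\Gamma}V_\gamma,\qquad V_\gamma=\{(X^\top\gamma t,\ t):t\in\mathbb R^n\}.$$

**Step 4: isolating one subspace.** Suppose $G\not\equiv0$. Define

$$Z(t)=\{(\gamma,\gamma'):X^\top\gamma t=X^\top\gamma't\}.$$

Choose $(\xi_0,t_0)\in\operatorname{spec}G$ minimizing $|Z(t_0)|$, and write $\xi_0=X^\top\gamma_0t_0$. Continuity gives $Z(t)\subset Z(t_0)$ for $t$ near $t_0$. By minimality,

$$Z(t)=Z(t_0)\quad\text{if }(\xi,t)\in\operatorname{spec}G\text{ and }t\text{ is near }t_0.\tag{6}$$

Fix $j\in T$. Suppose that no $\gamma$ makes $X^\top(\gamma-\gamma_0)t_0$ a nonzero multiple of $e_j$. Then each $\gamma$ satisfies either $(\gamma,\gamma_0)\in Z(t_0)$ or $X_{-j}^\top\gamma t_0\ne\xi_{0,-j}$.

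Take a smooth compactly supported function $\chi(\xi_{-j},t)$ that equals one near $(\xi_{0,-j},t_0)$, and regard it as constant in $\xi_j$. Choose its support small enough that (6) applies on it, and that it misses $V_\gamma$ for every $\gamma$ of the second kind.

Define $G_1$ by $\widehat G_1=\chi\widehat G$. Then $G_1$ is the convolution of $G$ with a Schwartz function in the variables $(\beta_{-j},v)$ alone. It is therefore bounded and continuous, and it vanishes when $\beta_j=0$. It is not identically zero, since $\chi=1$ near a point of $\operatorname{spec}G$.

Every $(\xi,t)\in\operatorname{spec}G_1$ lies in some $V_\gamma$ with $(\gamma,\gamma_0)\in Z(t_0)=Z(t)$. Hence $\operatorname{spec}G_1\subset V_{\gamma_0}$. By Step 3,

$$G_1(\beta,v)=G_1(0,\ v+\gamma_0^{-1}X\beta)=0,$$

which is a contradiction.

So every $j\in T$ has a $\gamma_j$ as in (5), with the common choice of $t_0$ and $\gamma_0$. This makes $X$ exceptional. For generic $X$ we conclude that $G\equiv0$. ∎

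### A.2 Corollary 3.2

Fix $T$ with $|T|>k_*$ and a bounded measurable $\varphi$. Let $h(X,y)$ be the average of $\varphi(|w|)s^T$ over the auxiliary randomization. If some $j\in T$ is null, (2) gives $\mathbb Eh=0$. In case 1, Proposition 3.1 extends this identity to every $\beta$ and every even error density.

In case 2, first average $h$ over simultaneous row permutations of $(X,y)$. This does not change its mean under i.i.d. sampling. Fix $F\in\mathcal F$ and $\beta$ with a zero coordinate in $T$. Then

$$g_{\beta,F}(X)=\int h(X,X\beta+v)\prod_iF(v_i)\,dv$$

is a bounded symmetric function of the rows, with mean zero under every row density in the family. Polarization, as in Step 2 above, gives $g_{\beta,F}=0$ almost everywhere.

Apply this to a countable dense set of such pairs $(\beta,F)$. For each $X$, the value $g_{\beta,F}(X)$ is continuous in $(\beta,F)\in\mathbb R^p\times L^1$. So, for almost every $X$, the function $h(X,\cdot)$ satisfies the hypothesis of Proposition 3.1. Apply that proposition and integrate over $X$.

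In both cases, $\mathbb E[\varphi(|w|)s^T]=0$ for every $\varphi$. Thus the conditional mean of $s^T$ given $|w|$ vanishes almost surely. ∎

### A.3 Lemma 3.3

Fix $\rho\in(0,1)$, and for complex $z$ put

$$\Psi(z)=z^k\,\mathbb E\prod_{j=1}^N\frac{1+\rho s_j/z}{1+\rho s_jz}.$$

Each factor equals $[1-\rho^2+\rho s_j(z^{-1}-z)]/(1-\rho^2z^2)$. The degree assumption therefore gives

$$\Psi(z)=\frac{z^k\sum_{|T|\le k}\hat f(T)(1-\rho^2)^{N-|T|}\rho^{|T|}(z^{-1}-z)^{|T|}}{(1-\rho^2z^2)^N}.$$

The numerator is a polynomial, so $\Psi$ is analytic on a neighborhood of the closed unit disc. On $|z|=1$, each original factor is a ratio of complex conjugates, and hence $|\Psi|\le1$. The maximum principle proves (3).

Write $z=e^{-u}$, with $0<u<\log(1/\rho)$. Then (3) reads

$$\mathbb E\exp(a_uN_+-b_uN_-)\le e^{uk},\tag{7}$$

where

$$a_u=\log\frac{1+\rho e^u}{1+\rho e^{-u}}>0,\qquad b_u=\log\frac{1-\rho e^{-u}}{1-\rho e^u}>0.$$

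As $u\to0$, we have $a_u/u\to2\rho/(1+\rho)$ and $b_u/u\to2\rho/(1-\rho)$. Apply Jensen's inequality to (7) and take this limit to get

$$\mathbb E(N_+-N_-)\le\rho N+\frac{k(1-\rho^2)}{2\rho}.$$

For $0<k<N$, choose $\rho=\sqrt{k/(2N-k)}$. The cases $k=0$ and $k=N$ are immediate. ∎

### A.4 Lemma 3.4

Let $S=\sum_js_j$ and $H_d=\binom Nd^{-1/2}\sum_{|T|=d}s^T$. The $H_d$ are orthonormal under the uniform distribution. Counting terms gives

$$SH_d=\alpha_dH_{d+1}+\alpha_{d-1}H_{d-1},\qquad\alpha_d=\sqrt{(d+1)(N-d)}.$$

Put $D=\lfloor k/2\rfloor$, $r=\lfloor\sqrt D\rfloor$, and

$$g=\frac1{\sqrt{r+1}}\sum_{d=D-r}^DH_d,\qquad f_{N,k}=g^2.$$

This is a density of degree at most $k$.

Let $\alpha=\frac12\sqrt{k(2N-k)}$. Since $N-k/2\ge k/2$, we have $\alpha_d=\alpha(1+O(k^{-1/2}))$ for $D-r-1\le d\le D$, uniformly in $N$.

Expand $(S-2\alpha)g$ in the $H_d$. For $D-r<d<D$, the coefficient is

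$$\frac{\alpha_{d-1}+\alpha_d-2\alpha}{\sqrt{r+1}}=O\Big(\frac\alpha{\sqrt{k(r+1)}}\Big).$$

At most four other coefficients are nonzero, and each is $O(\alpha/\sqrt{r+1})$. Hence, under $f_{N,k}$,

$$\mathbb E(S-2\alpha)^2=\|(S-2\alpha)g\|_2^2=O(\alpha^2/\sqrt k).\qquad∎$$

### A.5 Proposition 3.6

**Nonnegativity.** We first show that

$$|A\cap B|\le m\quad\Longrightarrow\quad\psi_{j,A}=1.\tag{8}$$

In this case $y_A=X_Ab+v$ with $v\in\mathcal N$, so $y_A\in E_{j,A}$. If also $\gamma y_A\in E_{j,A}$, then

$$(\gamma-I)X_A(b-c)=v'-\gamma v$$

for some $v'\in\mathcal N$ and some $c$ with $c_j=0$. Since $\gamma$ preserves $\mathcal N$, at least $L-2m=p$ entries on the right have absolute value at most $2\eta$. Inverting the corresponding submatrix gives

$$|b_j|\le\|b-c\|_\infty\le2\eta\Lambda\le\tfrac23|b_j|.$$

This is impossible because $b_j\ne0$ on $J$. So (8) holds.

Now regard the blocks as uniformly random, with $y$ fixed, and put $\pi=\mathbb P(A_0\cap B=\emptyset)$. Condition on the set $A_0\cup A_i$. If it contains more than $m$ rows of $B$, the probability that all of them fall in $A_i$ is at most $\ell^{-m}$. By (8) and a union bound,

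$$|h_T-\pi|\le2\sum_{i=1}^k\mathbb P(A_0\cap B=\emptyset,\ |A_i\cap B|>m)\le2k\ell^{-m}.$$

Since $|\hat f(T)|\le1$ and $f\ge0$,

$$\sum_{1\le|T|\le k}\hat f(T)h_Ts^T\ge\pi(f(s)-1)-\theta\ge-(1+\theta).$$

So (4) is nonnegative. It sums to one because every nonconstant monomial sums to zero.

**Exactness.** Let $\beta_j=0$. Fix possible values of $\hat p$ and $J$, and let $\mathcal D$ be the event that they occur. If $j\notin J$, then $w_j=0$ on $\mathcal D$. Otherwise, by (4), it suffices to show that $\mathbb E[\mathbf 1_{\mathcal D}h_T]=0$ for each $T\ni j$.

Fix one allocation of blocks, and let $A$ be the block assigned to $j$. The event $\mathcal D$, the set $E_{j,A}$, and all factors other than $\psi_{j,A}$ depend only on responses outside $A$. Because $\beta_j=0$, the set $E_{j,A}$ is invariant under translation by $(\gamma-I)X_A\beta$. Therefore

$$\psi_{j,A}=\mathbf 1\{X_A\beta+\epsilon_A\in E_{j,A}\}-\mathbf 1\{X_A\beta+\gamma\epsilon_A\in E_{j,A}\}.$$

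Replacing $\epsilon_A$ by $\gamma\epsilon_A$, with the other errors fixed, preserves the joint error law. The two terms thus have equal expectations after multiplication by $\mathbf 1_{\mathcal D}$ and the other factors. Averaging over allocations proves (2).

**Strong signals.** When $y=tX\beta+\epsilon$, the quantities $b-t\beta$, $r$ and $y-Xb$ do not depend on $t$, and $r>0$ almost surely. The cutoff $r\|b\|_\infty$ grows linearly in $t$. Meanwhile $b_j^2$ grows quadratically on $S_1$ and is constant off $S_1$.

Eventually, then, $\hat p=p_1$ and $J\subset S_1$. Also $\eta\to\infty$, so $B$ is eventually empty. By (8), every $h_T$ then equals one, and (4) has density $(f+\theta)/(1+\theta)$. ∎

### A.6 Theorem 3.5

**Part (a).** Condition on $|w|$, and order the features by decreasing magnitude, breaking ties by index. By Corollary 3.2, the signs in each initial segment have degree at most $k_*$.

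Take $\rho=(1-\sqrt q)/(1+\sqrt q)$ in (7). Then $(a_u-qb_u)/u\to(1-\sqrt q)^2$ as $u\to0$. Fix $u>0$, depending only on $q$ and $\delta$, such that

$$c:=a_u-qb_u\ge\frac{u(1-\sqrt q)^2}{\sqrt{1+\delta}}.$$

If $|\hat S|=r\ge1$, some initial segment has $N_+=r$ and $N_-\le qr$. There are at most $r+1$ possible lengths. Markov's inequality gives

$$\mathbb P(|\hat S|=r)\le(r+1)e^{uk_*-cr}.$$

For $r\ge(1+\delta)k_*/(1-\sqrt q)^2$, the exponent is at most $-c'r$, where $c'=c(1-(1+\delta)^{-1/2})>0$. Hence

$$\mathbb E|\hat S|\le\frac{(1+\delta)k_*}{(1-\sqrt q)^2}+\sum_{r\ge1}r(r+1)e^{-c'r}.\tag{9}$$

The series depends only on $q$ and $\delta$, which proves the first assertion.

Every selected feature has a positive sign. Applying Lemma 3.3 to the signs on $S_1$ gives

$$\operatorname{Power}\le\frac{1+\sqrt{\kappa_*(2-\kappa_*)}}2,\qquad\kappa_*=\min\{1,k_*/p_1\}.\tag{10}$$

The second assertion is trivial if $\kappa=1$. Otherwise, $p\ge p_1\ge M$ gives $k_*/p_1\le\kappa M/(M-1)$, and $\kappa p_1=n/p\ge M$. Apply (9) with $\delta/2$ in place of $\delta$, combine it with (10), and take $M$ large.

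**Part (b).** Put $x_0=(1-\sqrt q)^2/(1+q)$. The function $x\mapsto\sqrt{x(2-x)}$ is strictly increasing on $[0,1]$, and it equals $(1-q)/(1+q)$ at $x_0$. Let

$$\delta_1=\min\{\delta/5,\ (1-x_0)/2\},\qquad x_1=\frac{x_0}{1-\delta_1}\in(x_0,1).$$

Run Algorithm 1 with

$$K=\min\{p,\lfloor(1-\delta_1)n/p\rfloor\},\qquad\ell=\lceil\sqrt K\rceil,\qquad m=\lceil K/\sqrt{\log K}\rceil,$$

$$k=\min\{K,\hat p\},\qquad N=\min\{\hat p,\lfloor k/x_1\rfloor\},\qquad f=f_{N,k}.$$

Below, $o(1)$ refers to $M\to\infty$, uniformly over $n/p\ge M$ and $p\ge p_1\ge M$.

We have $K\to\infty$, $\ell=o(K)$ and $m=o(p)$. So $(K+\ell)(p+2m)=(1+o(1))Kp\le n$ for large $M$, and the parameters are admissible. Moreover,

$$\log\theta\le(K/x_1+1)\log2+\log K-\tfrac12K\sqrt{\log K}\longrightarrow-\infty.$$

By Proposition 3.6, the statistic is exact. In the limit $t\to\infty$, we have $\hat p=p_1$, all $N$ candidates are nonnull, and their sign distribution is within $\theta$ of $f_{N,k}$ in total variation.

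Here $k\to\infty$ and $x_1\le k/N\le1$. Lemma 3.4 shows that $(N_+-N_-)/N$ exceeds $(1-q)/(1+q)$ by a fixed margin with probability $1-o(1)$. On that event, $1+N_-\le qN_+$ for large $M$, so (1) selects every positive feature. The limiting expected number of true discoveries is therefore $(1+o(1))\Phi(N,k)$, where

$$\Phi(N,k)=\frac{N+\sqrt{k(2N-k)}}2.$$

The function $\Phi$ is homogeneous of degree one, and it is nondecreasing in each argument on $0\le k\le N$. Put $k^\circ=\kappa p_1$ and $N^\circ=\min\{p_1,k^\circ/x_0\}$. Then

$$\Phi(N^\circ,k^\circ)=\min\Big\{\Phi(p_1,k^\circ),\ \frac{k^\circ}{(1-\sqrt q)^2}\Big\}=p_1\Pi_q(\kappa).$$

For large $M$, we have $k\ge(1-2\delta_1)k^\circ$ and $N\ge(1-4\delta_1)N^\circ$. Thus $\Phi(N,k)\ge(1-4\delta_1)p_1\Pi_q(\kappa)$. Since $4\delta_1<\delta$, the limiting power is at least $(1-\delta)\Pi_q(\kappa)$ once $M$ is large enough. ∎
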